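# Label noise (stochastic) gradient descent can select the sharpest interpolator for quadratic parametrisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For diagonal quadratic parametrisations, label noise makes the training dynamics solve a weighted Lasso. For the matrix parametrisation $UU^\top$, the analogous program is semidefinite: it minimises the trace of the Hessian over the interpolators. Small-step limits predict that the algorithm solves this program. We study the algorithm itself, at constant step size and over an infinite horizon, and show that the prediction can be reversed. On an open set of problems whose sharpness has no spurious local minimum, the iterates almost surely spend more than 99% of their time near the *sharpest* interpolator. This holds for every large enough noise amplitude, every small enough step size and every full-rank initialisation. We compute the limit law, whose mean is the interpolator with the smallest condition number. The cause is general: in any dimension and for generic labels, a wide model can solve the semidefinite program in the long run only by collapsing onto a model of minimal width that solves it.

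**Keywords:** Label noise, Stochastic dynamics, Sharpness, Semidefinite programming, Metastability.

## 1 Introduction

An overparametrised model fits its training set in many ways, and the algorithm decides which fit is returned. A standard way to isolate the role of stochasticity in this choice is to perturb the labels afresh at each step. Unlike minibatch noise, this *label noise* does not vanish at interpolation (HaoChen et al., 2021).

Its accepted description is that it minimises the *sharpness*, that is, the trace of the Hessian of the loss (Blanc et al., 2020; Damian et al., 2021). When the step size $\gamma$ tends to zero and the number of steps is of order $\gamma^{-2}$, the iterates follow the gradient flow of the sharpness on the manifold of interpolators (Li et al., 2022). This limiting flow reaches a flattest interpolator in several models (Gatmiry et al., 2024), including matrix sensing (Stéphanovitch and Stromme, 2026). These results do not say where the algorithm stays when $\gamma$ is fixed and training continues.

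Pillaud-Vivien, Reygner and Flammarion (2022) took up that question for the diagonal parametrisation. At fixed noise, and under conditions on the design, their continuous-time model recovers the support of a weighted Lasso solution and fluctuates around that solution for ever. They left open whether other architectures admit a similar equivalence.

The natural next case is the parametrisation $M=UU^\top$ with observations that do not commute. It covers matrix sensing, and one-hidden-layer convolutional networks with square activation and average pooling. Sharpness minimisation is again a convex program, and a wide factorisation creates no spurious local minimum. We therefore ask:

> *Beyond the diagonal case, does label noise at a small fixed step size still solve its convex program?*

### 1.1 Main contribution and paper organisation

The answer is no, and the algorithm does not even concentrate on local minimisers of the sharpness.

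**Theorem (Informal).** *There is an open set of problems on which label noise (S)GD, with any small constant step size and any full-rank initialisation, almost surely spends more than 99% of its time near the global maximiser of the sharpness among interpolators. Its averaged predictor is close to the best-conditioned interpolator, although the convex program has a unique solution, of rank one.*

Section 2 introduces the model, and Section 3 states three results.

- Theorem 2 holds in every dimension. It reduces the long-run success of a wide model to that of the model of minimal width.
- Theorem 3 gives the exact limit laws of the smallest noncommutative model, in two regimes. One extends the Lasso behaviour, with exact rank recovery. The other reverses it.
- Theorem 4 shows that both regimes occur. The second arises from arbitrarily small perturbations of a Lasso problem.

Section 4 describes the mechanism, and the appendix contains the proofs. All results concern the discrete algorithm.

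### 1.2 Additional related work

Ding et al. (2024) study the flat minima of low-rank problems. Varre et al. (2024) use the determinant to exhibit rank deficiency under label noise, and Chen et al. (2023) show that noise attracts SGD to invariant subnetworks. Sharp solutions can be selected through large learning rates (Ziyin et al., 2021) or anisotropic label noise (Xu et al., 2026). Here the noise is isotropic and the step size is arbitrarily small.

The theory of Freidlin and Wentzell (2012) has been applied to SGD by Hu et al. (2019) and Azizian et al. (2024). With nondegenerate noise, it may favour one local minimiser over a better one, but unstable critical points get vanishing mass. In our setting the noise preserves the rank, and an unstable point of the limiting flow keeps most of the mass.

We borrow several techniques:

- the action functional, from Freidlin and Wentzell;
- perturbed test functions, from Papanicolaou et al. (1977);
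- averaged growth rates near an invariant boundary, from stochastic population models (Hening and Nguyen, 2018; Benaïm and Schreiber, 2019).

The resulting dynamics is a form of on–off intermittency (Platt et al., 1993).

### 1.3 Notations

We write $\mathcal P$ for the cone of positive semidefinite $d\times d$ matrices and $\mathcal P_k$ for its elements of rank at most $k$. The Euclidean and Frobenius norms are both denoted by $|\cdot|$, and $\langle A,M\rangle=\operatorname{tr}(AM)$. The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_d$, and $e_j(M)$ is their $j$-th elementary symmetric polynomial. The Dirac mass at $M$ is $\mathrm D_M$, and $W_1$ is the Wasserstein distance. For a symmetric matrix $B$, we define the vector field
$$V_Bg(M)=\frac{d}{dt}\,g(e^{tB}Me^{tB})\Big|_{t=0}.$$

## 2 Setup and preliminaries

### 2.1 Overparametrised noiseless matrix regression

The data are symmetric $d\times d$ matrices $A_1,\dots,A_n$ and labels $y\in\mathbb R^n$. For $w\in\mathbb R^n$, set $A_w=\sum_iw_iA_i$. The residuals and the set of interpolators are
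$$r_i(M)=\langle A_i,M\rangle-y_i,\qquad \mathcal I=\{M\in\mathcal P:\ r(M)=0\}.$$
We write $V_i=V_{A_i}$ and $Vg=(V_ig)_{i\le n}$. Then $V_ir_j=2K_{ij}$, where $K_{ij}(M)=\operatorname{tr}(A_iMA_j)$ is the tangent kernel. Let $b\in\{1,\dots,n\}$ be the batch size.

**Assumption 1 (Positivity).** *The set $\mathcal I$ is nonempty and $A_y\succ0$. If $b<n$, every $A_i$ is positive definite.*

Since $y\cdot r=\langle A_y,M\rangle-|y|^2$, the norm $|r|$ grows at least linearly with $\operatorname{tr}M$ on $\mathcal P$. In particular, $\mathcal I$ is compact.

**Assumption 2 (Regularity).** *The kernel $K$ is positive definite on $\mathcal I$.*

By Sard's theorem applied to $U\mapsto(\langle A_i,UU^\top\rangle)_i$, this fails only for a null set of labels.

### 2.2 Architecture and algorithm

We minimise $\frac14|r(UU^\top)|^2$ over $U\in\mathbb R^{d\times m}$. At step $t$, draw a uniform subset $\mathcal B_t$ of $b$ indices, and independent uniform signs $\xi_{t,i}$ for $i\in\mathcal B_t$. With noise amplitude $\sigma>0$, label noise SGD is
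$$U_{t+1}=(I+\gamma A_{w_t})U_t,\qquad w_{t,i}=-\frac nb\,\mathbf 1_{i\in\mathcal B_t}\big(r_i(M_t)+\sigma\xi_{t,i}\big),\qquad M_t=U_tU_t^\top. \tag{1}$$
The case $b=n$ is label noise GD. We set $s^2=\sigma^2n/b$. The effective noise level is $\delta=\gamma s^2$.

The predictors $M_t$ form a Markov chain, which depends on the width $m$ only through the rank of $M_0$. If $R$ is large enough and $\gamma$ is small, the chain preserves the rank and stays in
$$\mathcal K=\{M\in\mathcal P:\operatorname{tr}M\le R\}$$
(Lemma 6). We always take $M_0\in\mathcal K$.

Parameters are fixed in the following order: the data and $b$, then $\sigma$, then an arbitrarily large $R$. The phrase "for small $\gamma$" means for all $\gamma$ below a threshold that depends only on these. Constants $C,\kappa>0$ do not depend on $\gamma$ or $M_0$, and $\sigma_0$ depends only on the data.

A *steady state* is an invariant probability measure of the chain on $\mathcal K$. Its restriction to the matrices of a given rank is again invariant. A *limit law* is a weak limit point of $\frac1T\sum_{t<T}\mathrm D_{M_t}$ as $T\to\infty$. Almost surely, every limit law is a steady state (Lemma 6).

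### 2.3 Sharpness and the semidefinite Lasso

Let $H=\sum_iA_i^2$ and $S(M)=\langle H,M\rangle$. At an interpolator, the Hessian of the loss has trace $2S(M)$. The flattest interpolators therefore solve
$$\min_{M\in\mathcal I}\ \langle H,M\rangle. \tag{SDP}$$
For diagonal $A_i$, the objective is the weighted $\ell_1$ penalty of Pillaud-Vivien et al. (2022).

If $m\ge d$, the map $U\mapsto UU^\top$ is open onto $\mathcal P$, as one sees by writing $U=M^{1/2}O$ with $OO^\top=I$. Hence every local minimiser of the sharpness among interpolating $U$ is global.

Fix a smooth positive definite function $\tilde K$ that equals $K$ near $\mathcal I$, and set
$$Z(M)=H-A_{\lambda(M)},\qquad \lambda(M)=\tilde K(M)^{-1}\big(\operatorname{tr}(A_iMH)\big)_{i\le n}.$$
On $\mathcal I$ we have $\operatorname{tr}(A_iMZ)=0$ for all $i$. Thus $ZU$ is the projection of $HU$ on the tangent space of the interpolation manifold. Up to a time change, the limiting flow of Li et al. (2022) is $\dot M=-(ZM+MZ)$. It decreases the sharpness, because
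$$V_ZS=2\operatorname{tr}(ZMZ)\quad\text{on }\mathcal I. \tag{2}$$

A matrix $M^*\in\mathcal I$ of rank $k<d$ is a *strictly complementary solution* if $Z(M^*)$ is positive semidefinite of rank $d-k$ and $Z(M^*)M^*=0$.

### 2.4 Action and shallow interpolators

Rare excursions of (1) are described by controlled paths. A *control* is a bounded piecewise continuous map $u:[0,T]\to\mathbb R^n$. The path from $M$ is $M(t)=G(t)MG(t)^\top$, where
$$\dot G=A_{u(t)-r(M(t))}\,G,\qquad G(0)=I. \tag{3}$$
Its *action* is $\mathsf I(u)=\frac12\int_0^T|u|^2$. The control $u=0$ gives the gradient flow.

**Definition (Shallow interpolator).** *An interpolator $M$ of rank $k$ is shallow if there are a smooth function $\Phi$ on an open set of symmetric matrices and levels $l_0<l_1$ such that:*

*(a) the set $\mathcal W=\{\Phi\le l_1\}\cap\mathcal P_k$ is compact and does not contain $M$;*

*(b) $|V\Phi-r|<|r|$ on $\mathcal W\cap\{\Phi\ge l_0\}$;*

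*(c) a path of action less than $l_1-l_0$ leads from $M$ to $\{\Phi<l_1\}$.*

Between the two levels, (b) gives $\dot\Phi\le|u|^2/2$ along every path. So $M$ is shallow when there is a well that is cheaper to enter from $M$ than to climb out of, at width $k$.

**Proposition 1.** *Let Assumption 1 hold, let $M$ be shallow of rank $k$, and let $\sigma\ge\sigma_0$. Then $M$ has a neighbourhood $\mathcal U$ such that, for small $\gamma$, every steady state $\pi$ carried by $\mathcal P_k$ satisfies $\pi(\mathcal U)\le e^{-\kappa/\gamma}$.*

## 3 Main results

### 3.1 The reduction to minimal width

Let $M^*$ be a strictly complementary solution of rank $k$. We say that a sequence of steady states $\pi_\gamma$, with $\gamma\to0$, *solves* (SDP) if
$$\pi_\gamma\to\mathrm D_{M^*}\qquad\text{and}\qquad\int|r|^3\,d\pi_\gamma=o(\gamma).$$
The second condition excludes frequent loss spikes. Residuals at the noise level give $O(\gamma^{3/2})$.

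Let $\mu(M)$ be the sum of the $k+1$ smallest eigenvalues of $Z(M)$. This function is continuous, and $\mu(M^*)>0$.

**Theorem 2 (Label noise undoes overparametrisation).** *Let Assumptions 1 and 2 hold, and let $M^*$ be as above.*

*(i) For small $\gamma$, every steady state $\pi$ carried by the matrices of rank greater than $k$ satisfies*
$$\int\mu\,d\pi\le C\sqrt\gamma+\frac C\gamma\int|r|^3\,d\pi. \tag{4}$$
*Consequently, if $(\pi_\gamma)$ solves (SDP), then $\pi_\gamma(\mathcal P_k)\to1$. The normalised restrictions to $\mathcal P_k$ are steady states of the width-$k$ algorithm, and they also solve (SDP).*

*(ii) Conversely, suppose that $k=1$, that the $A_i$ generate the Lie algebra $\mathfrak{gl}_d(\mathbb R)$, and that $\sigma\ge\sigma_0$. Suppose that every sequence of rank-one steady states with $\gamma\to0$ solves (SDP). Then, for small $\gamma$ and every $M_0\ne0$, almost surely $\lambda_2(M_t)\to0$ exponentially fast and every limit law is a rank-one steady state.*

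The benign landscape of Section 2.3 comes from the extra width, and part (i) says that a successful run loses that width. In particular, by Proposition 1, if $M^*$ is shallow and $\sigma\ge\sigma_0$, then no sequence of steady states solves (SDP), whatever the width.

### 3.2 Convergence results for two noncommuting observations

We now describe what the algorithm does in the smallest noncommutative model.

**Assumption 3 (Two noncommuting observations).** *We have $d=n=2$ and $A_1A_2\ne A_2A_1$. The set $\mathcal I$ contains a positive definite matrix, and $S$ is not constant on $\mathcal I$.*

Under Assumptions 1 and 3, Assumption 2 holds and $\mathcal I$ is a segment with two rank-one endpoints (Appendix D). One endpoint, $M^\flat$, is the unique solution of (SDP). The other, $M^\sharp$, is the unique maximiser of $S$ on $\mathcal I$.

**Theorem 3 (Limit laws).** *Let Assumptions 1 and 3 hold, let $\sigma\ge\sigma_0$, and let $\gamma$ be small.*

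*(i) **Lasso regime.** Suppose that $M^\sharp$ is shallow. For every $M_0\neq0$, almost surely, $\lambda_2(M_t)\to0$ exponentially fast and every limit law satisfies $W_1(\pi,\mathrm D_{M^\flat})\le C\sqrt\gamma$.*

*(ii) **Reversed regime.** Suppose that $M^\flat$ is shallow. For every $M_0\succ0$, almost surely, every limit law satisfies*
$$W_1\Big(\pi,\ p\,\mathrm D_{M^\sharp}+(1-p)\,\mathrm D_{M^\flat}\Big)\le C\sqrt\gamma,\qquad p=\frac{\operatorname{tr}M^\flat}{\operatorname{tr}M^\flat+\operatorname{tr}M^\sharp}. \tag{5}$$
*Moreover, almost surely,*
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t<T}M_t-\bar M\Big|\le C\sqrt\gamma,\qquad \bar M=\operatorname*{argmin}_{M\in\mathcal I}\frac{\lambda_1(M)}{\lambda_2(M)}.$$

Part (i) is the matrix counterpart of the diagonal theorem. The rank is recovered exactly, and the fluctuations have size $O(\sqrt\delta)$. In part (ii), the averaged predictor still solves an optimisation problem, but that problem selects the least sparse spectrum. The weight $p$ does not depend on the noise amplitude, the batch size or the gap in sharpness.

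By (2), the limiting flow converges to $M^\flat$ from every positive definite interpolator. In the reversed regime, the limits $\gamma\to0$ and $t\to\infty$ therefore do not commute.

### 3.3 Both regimes occur

For $0<\varepsilon<1$ and $c>0$, consider
$$A_1=\frac1{\sqrt2}\begin{pmatrix}1&c\\c&\varepsilon\end{pmatrix},\qquad A_2=\frac1{\sqrt2}\begin{pmatrix}1&-c\\-c&\varepsilon\end{pmatrix},\qquad y_1=y_2=\frac1{\sqrt2}. \tag{6}$$
The interpolators form the segment between $M^{(1)}=\operatorname{diag}(1,0)$ and $M^{(2)}=\operatorname{diag}(0,1/\varepsilon)$, with
$$S(M^{(1)})=1+c^2,\qquad S(M^{(2)})=\varepsilon+c^2/\varepsilon.$$
If $c^2<\varepsilon$, then $M^\flat=M^{(2)}$ and Assumptions 1 and 3 hold for every batch size. If $c^2>\varepsilon$, then $M^\flat=M^{(1)}$ and they hold for the full batch.

**Theorem 4.** *Consider the data (6).*

*(i) If $\varepsilon\le1/100$, there is $c_0(\varepsilon)\in(0,\sqrt\varepsilon)$ such that $M^{(2)}$ is shallow for all $0<c<c_0(\varepsilon)$.*

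*(ii) There is a universal $\kappa_0>0$ such that $M^{(1)}$ is shallow whenever $\varepsilon\le\kappa_0$ and $e^{-\kappa_0/\varepsilon}\le c\le1$.*

*The hypotheses of each regime of Theorem 3 hold on a nonempty open set of data $(A_1,A_2,y)$.*

Combining Theorems 3(ii) and 4(i) gives the announced result.

**Corollary 5 (The sharpest interpolator is selected).** *Let $\varepsilon\le1/100$, $0<c<c_0(\varepsilon)$ and $\sigma\ge\sigma_0$. For small $\gamma$ and every $M_0\succ0$, almost surely, every limit law is within $W_1$-distance $C\sqrt\gamma$ of*
$$\frac1{1+\varepsilon}\,\mathrm D_{M^\sharp}+\frac\varepsilon{1+\varepsilon}\,\mathrm D_{M^\flat}.$$
*The mean of this law is $I/(1+\varepsilon)$, and $S(M^\sharp)/S(M^\flat)\to1/\varepsilon$ as $c\to0$.*

**The Lasso behaviour is unstable.** At $c=0$, the problem is the diagonal model with the single input $(1,\varepsilon)$. Each step multiplies $M_{11}$ by $(1+x)^2$ and $M_{22}$ by $(1+\varepsilon x)^2$, where $x=O(\gamma)$ has conditional second moment at least $\gamma\delta$. Hence $\log M_{11}-\varepsilon^{-1}\log M_{22}$ changes by $-(1-\varepsilon)x^2+O(|x|^3)$, and $M_{11}\to0$ exponentially. So the Lasso support is recovered at $c=0$. For any small $c>0$, and small enough $\gamma$, the iterates spend most of their time near the opposite support.

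**The nuclear norm is not minimised either.** Take $c=1$, $\varepsilon\le\kappa_0$ and the full batch. Then $M^{(1)}$ minimises both the sharpness and the nuclear norm, but it is shallow. The averaged predictor again ends up near $I/(1+\varepsilon)$.

**Higher dimensions.** For $d>2$, pad (6) with zeros and add the observation $A_3=0\oplus I_{d-2}$, $y_3=0$. The interpolators and their sharpness are unchanged. With the full batch, the upper $2\times2$ block evolves as before. The trace $x$ of the lower block is multiplied by $(1-\gamma(x+\sigma\xi))^2$, so it tends to zero. Thus the limit law of Corollary 5 occurs in every dimension.

## 4 Dynamics description and proof sketch

### 4.1 Replacing the mirror structure

In the diagonal model, the logarithm of each coordinate obeys an exact mirror descent equation. This fails when the $A_i$ do not commute. We use instead the functions $\log e_j(M)$, which detect loss of rank. A corrector that is quadratic in $r$ removes their fast oscillations (Lemma 7). For $d=2$, the outcome is that $\log\det M_t$ drifts by $-\gamma\delta\operatorname{tr}Z(M_t)$ per step. This drift is negative at $M^\flat$ and positive at $M^\sharp$.

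### 4.2 Why an unstable point keeps the mass

The following picture is heuristic, and the proofs do not rely on it.

The limiting flow first brings the iterates to $M^\flat$. They remain there for an exponentially long time, during which $\log\det M_t$ decreases linearly. The model is then effectively of width one. Eventually a large deviation carries it to the other rank-one interpolator, $M^\sharp$.

This point is unstable only in the direction of higher rank. To leave by that route, $\log\det M_t$ must regain all that it has lost. If $M^\flat$ is shallow, a second large deviation comes too late to shorten the wait. The time spent at $M^\sharp$ is therefore proportional to the time spent at $M^\flat$. Balancing the two drifts gives (5).

### 4.3 Comparing the two wells

The rigorous argument uses steady states only. Full-rank steady states give $\log\det$ zero mean drift. In the reversed regime, rank-one steady states give it positive mean drift. Since $\det M_t$ is bounded above, the latter cannot appear in a limit law.

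It remains to show that the flat well can be the shallow one. In (6), our lower bound for leaving $M^\sharp$ and our upper bound for leaving $M^\flat$ both diverge like $\frac2{1-\varepsilon}\log\frac1c$. They differ at the next order, by about $1/(4\varepsilon)$. The barrier function is built from the entropic mirror potential of the diagonal model and from the conserved quantity of its gradient flow.

## 5 Conclusion

The long-run equivalence between label noise and a convex sparsity program does not extend to general quadratic parametrisations. The noise removes the extra width, and the outcome then depends on the depths of the wells of the narrow model. It can be exact rank recovery, or a law that puts almost all its mass on the sharpest interpolator.

Our results have three limits. We give no convergence time; we expect it to be exponential in $1/\gamma$, so there is no conflict with finite-horizon theorems. We do not prove that one of the two endpoints is always shallow. Finally, Assumption 2 excludes solutions with fewer degrees of freedom than observations, as in exact recovery from Gaussian measurements. The long-run law in that case remains open.

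# Appendix

## A The generator and the corrector

Let $P$ be the transition operator of the chain, which preserves continuous functions, and let $\mathcal L=(P-\mathrm{Id})/\gamma$. Given the current state, the vector $w$ in (1) satisfies
$$\mathbb Ew=-r,\qquad s^2I\preceq\mathbb E\,ww^\top\preceq(s^2+C|r|^2)I. \tag{7}$$

Let $\mathcal Q_j$ be the set of elements of $\mathcal P$ of rank at least $j$. We call $g$ *tame on $\mathcal Q_j$* if it is smooth near $\mathcal Q_j$ and every derivative $V_{B_1}\cdots V_{B_l}g$, $l\ge1$, is bounded on bounded subsets of $\mathcal Q_j$. The function $g$ itself may be unbounded.

Smooth functions are tame on $\mathcal Q_0=\mathcal P$. The function $\log e_j$ is tame on $\mathcal Q_j$. Indeed, $e_j(UU^\top)=|\wedge^jU|^2$ and each $V_B$ acts linearly on $\wedge^jU$, so $|V_{B_1}\cdots V_{B_l}e_j|\le Ce_j$. We write $h=\log e_1=\log\operatorname{tr}$.

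**Lemma 6.** *Let Assumption 1 hold, let $R$ be large enough and let $\gamma$ be small.*

*(a) The chain preserves $\mathcal K$ and the rank.*

*(b) If $g$ is tame on $\mathcal Q_j$, its increments on $\mathcal K\cap\mathcal Q_j$ are $O(\gamma)$, and on this set*
$$\mathcal Lg=-r\cdot Vg+\frac\gamma2\,\mathbb E\big[V_{A_w}^2g-V_{A_w^2}g\big]+O(\gamma^2), \tag{8}$$
*where $w$ is not differentiated. Hence*
$$\mathcal Lg=-r\cdot Vg+\frac\delta2\Big(\sum_iV_i^2g-V_Hg\Big)+O(\gamma|r|^2+\gamma^2). \tag{9}$$

*(c) For such $g$, every steady state $\pi$ carried by $\mathcal Q_j$ satisfies $\int\mathcal Lg\,d\pi=0$. If $M_0\in\mathcal Q_j$, then almost surely*
$$\frac{g(M_T)}{\gamma T}-\frac1T\sum_{t<T}\mathcal Lg(M_t)\to0.$$

*(d) There are $0<\rho_-\le1/2$, $\rho_+\ge2d$ and $\kappa_1>0$, depending only on the data, such that $\mathcal Lh\ge\kappa_1$ when $0<\operatorname{tr}M\le\rho_-$, and $\mathcal Lh\le-\kappa_1$ when $\rho_+\le\operatorname{tr}M\le R$.*

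*(e) Almost surely, every limit law is a steady state. If $M_0\ne0$, it gives no mass to $0$.*

*Proof.* (a) One step changes the trace by $2\gamma\sum_iw_i\langle A_i,M\rangle+O(\gamma^2)$. For large $R$ and $\operatorname{tr}M\ge R/2$, the sum is at most $-1$ for every outcome. Indeed, if $b=n$ it equals $-(r+\sigma\xi)\cdot(r+y)$, and if $b<n$ all the $\langle A_i,M\rangle$ are large and positive. So the trace decreases on $[R/2,R]$, and it cannot jump over this interval. The rank is preserved because $I+\gamma A_w$ is invertible.

(b) Write $I+\gamma A_w=e^B$, with $B=\gamma A_w-\gamma^2A_w^2/2+O(\gamma^3)$. Expand $t\mapsto g(e^{tB}Me^{tB})$ to second order and use (7).

(c) Run the chain from $\pi$. The truncation of $g$ to $[-l,l]$ has mean increment zero. Its increments are bounded uniformly in $l$, so dominated convergence applies as $l\to\infty$. The second claim is the law of large numbers for martingales with bounded increments.

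(d) We have $\mathcal Lh=-2\langle A_r,M\rangle/\operatorname{tr}M+O(\gamma)$. As $M\to0$, $A_r\to-A_y\prec0$. For large $M$, the quantity $\langle A_r,M\rangle=r\cdot(r+y)$ grows quadratically with the trace.

(e) Invariance follows by applying (c) to a countable dense family of polynomials. Define
$$f_0=-\mathcal Lh\ \text{ on }\mathcal K\setminus\{0\},\qquad f_0(0)=-\kappa_1.$$
By (d), $f_0$ is bounded and upper semicontinuous. Since $h$ is bounded above, (c) shows that every limit law satisfies $\int f_0\,d\pi\ge0$. By (c) again, $\int f_0\,d\pi=-\kappa_1\pi(\{0\})$. ∎

From now on we take $R\ge\rho_+$.

**Lemma 7 (Corrector).** *Let Assumptions 1 and 2 hold, and let $g$ be tame on $\mathcal Q_j$. There is a tame $\tilde g$, independent of $\gamma$, such that on $\mathcal K\cap\mathcal Q_j$ the difference $\tilde g-g$ is bounded and*
$$\Big|\mathcal L\tilde g+\frac\delta2V_Zg\Big|\le C\big(|r|^3+\gamma^{3/2}\big). \tag{10}$$
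*If $Vg$ is constant, then $\tilde g-g$ extends smoothly to all symmetric matrices.*

*Proof.* Set $\Omega^0_{il}=-\frac12V_i(\tilde K^{-1}Vg)_l$. Let $Q$ be the symmetric solution of the Lyapunov equation
$$4(\tilde KQ+Q\tilde K)=-(\Omega^0+\Omega^{0\top}).$$
It is smooth in $\tilde K$ and linear in $\Omega^0$. Define
$$\tilde g=g-\tfrac12\,r^\top\tilde K^{-1}Vg+r^\top Qr.$$
The added terms involve only smooth functions and derivatives of $g$. This proves every claim except (10).

Away from $\mathcal I$, the norm $|r|$ is bounded below and (10) is immediate. Near $\mathcal I$ we have $\tilde K=K$, and $V_ir_l=2K_{il}$ gives
$$V_i\tilde g=(\Omega r)_i+r^\top(V_iQ)r,\qquad\Omega=\Omega^0+4KQ.$$
The matrix $\Omega$ is skew-symmetric by the choice of $Q$. Therefore
$$r\cdot V\tilde g=O(|r|^3),\qquad\sum_iV_i^2\tilde g=2\sum_{i,l}\Omega_{il}K_{il}+O(|r|)=O(|r|).$$
Since $V_Hr=2K\lambda$, we also have
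$$V_H\tilde g=V_Hg-\lambda\cdot Vg+O(|r|)=V_Zg+O(|r|).$$
Insert these estimates in (9) and use $\gamma|r|\le|r|^3+\gamma^{3/2}$. ∎

## B Proof of Proposition 1

Let $G_t=(I+\gamma A_{w_{t-1}})\cdots(I+\gamma A_{w_0})$, so that $M_t=G_tM_0G_t^\top$.

**Lemma 8 (Following a path).** *Let $G$ solve (3) from $M$ with control $u$, and let $\eta>0$. There is a neighbourhood $\mathcal U$ of $M$, independent of $\sigma$, with the following property. If $\sigma\ge\|u\|_\infty$, $\gamma$ is small and $M_0\in\mathcal U\cap\mathcal K$, then*
$$\mathbb P\big(|G_{\lfloor T/\gamma\rfloor}-G(T)|\le\eta\big)\ge\exp\Big(-\frac{\mathsf I_\sigma(u)+\eta}{\delta}\Big),\qquad \mathsf I_\sigma(u)=\Big(1+\frac{\|u\|_\infty^2}{\sigma^2}\Big)\mathsf I(u).$$

*Proof.* Choose $\mathcal U$ so that the solution of (3) from any point of $\mathcal U$ ends within $\eta/2$ of $G(T)$. Let $\tilde{\mathbb P}$ be the law under which the signs used at step $t$ have means $-u_i(\gamma t)/\sigma$. Under $\tilde{\mathbb P}$, the conditional mean of $w_t$ is $u(\gamma t)-r(M_t)$. So $G_t$ is an Euler scheme for (3), perturbed by a martingale with increments $O(\gamma)$. By Doob's inequality and Gronwall's lemma, the event $\mathcal E$ in the statement has $\tilde{\mathbb P}(\mathcal E)\to1$, uniformly in $M_0$.

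A sign of mean $x$ has relative entropy at most $\frac{x^2}2(1+x^2)$ with respect to a uniform sign. Each index is used with probability $b/n$. Hence
$$\mathrm{KL}(\tilde{\mathbb P}\,|\,\mathbb P)\le(\mathsf I_\sigma(u)+o(1))/\delta.$$
The entropy inequality $\tilde{\mathbb P}(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\tilde{\mathbb P}\,|\,\mathbb P)+\log2$ concludes. ∎

Define $\mathcal H(M,v)=s^2\log\mathbb E\exp(w\cdot v/s^2)$, where $w$ is drawn at state $M$.

**Lemma 9 (Flux balance).** *Let $M\in\mathcal P_k$, and let $\Phi,l_0,l_1$ satisfy condition (a) of the definition of shallowness. Suppose that $\mathcal H(\cdot,V\Phi)<0$ on $\mathcal W\cap\{\Phi\ge l_0\}$. Suppose also that a control with $\|u\|_\infty\le\sigma$ and $\mathsf I_\sigma(u)<l_1-l_0$ leads from $M$ to $\{\Phi<l_1\}$. Then the conclusion of Proposition 1 holds.*

*Proof.* Define $\psi=e^{(\Phi-l_1)/\delta}$ on $\mathcal W$, and $\psi=1$ on the rest of $\mathcal P_k$. Then $0<\psi\le1$, so $P\psi\le\psi$ outside $\mathcal W$.

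A step from $\mathcal W$ stays in the domain of $\Phi$, where $\psi\le e^{(\Phi-l_1)/\delta}$. It changes $\Phi$ by $\gamma\,w\cdot V\Phi+O(\gamma^2)$. Thus, on $\mathcal W$,
$$P\psi\le\psi\exp\big(\mathcal H(\cdot,V\Phi)/s^2+O(\gamma)\big).$$
By compactness, this is at most $\psi$ where $\Phi\ge l_0$. It is at most $Ce^{-(l_1-l_0)/\delta}$ where $\Phi<l_0$. Iterating over $t_0=\lfloor T/\gamma\rfloor$ steps gives
$$P^{t_0}\psi\le\psi+Ct_0\,e^{-(l_1-l_0)/\delta}\quad\text{on }\mathcal K\cap\mathcal P_k.$$

Choose $l$ with $\mathsf I_\sigma(u)<l<l_1-l_0$. Lemma 8 gives $l_2<l_1$ and a neighbourhood $\mathcal U$ of $M$, disjoint from $\mathcal W$, from which the chain lies in $\{\Phi\le l_2\}$ at time $t_0$ with probability at least $e^{-l/\delta}$. On $\mathcal U$ we have $\psi=1$, and therefore $P^{t_0}\psi\le\psi-\frac12e^{-l/\delta}$ for small $\gamma$. Integrating both bounds against $\pi$ yields
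$$\tfrac12\,\pi(\mathcal U)\,e^{-l/\delta}\le Ct_0\,e^{-(l_1-l_0)/\delta},$$
which proves the claim. ∎

*Proof of Proposition 1.* On bounded sets, $w/s^2=O(1/s)$ as $\sigma\to\infty$. A cumulant expansion and (7) give, locally uniformly,
$$\mathcal H(M,v)\to-r\cdot v+\tfrac12|v|^2=\tfrac12\big(|v-r|^2-|r|^2\big).$$
Also $\mathsf I_\sigma(u)\to\mathsf I(u)$. So conditions (b) and (c) imply the hypotheses of Lemma 9 for large $\sigma$. ∎

## C Proof of Theorem 2

Let $g=\log e_{k+1}$. For $M\in\mathcal Q_{k+1}$ with orthonormal eigenvectors $v_j$, we have
$$V_Zg=2\operatorname{tr}(\Pi Z),\qquad\Pi=\sum_j\frac{\lambda_j\,\partial_{\lambda_j}e_{k+1}}{e_{k+1}}\,v_jv_j^\top.$$
Here $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=k+1$. Ky Fan's principle gives $\operatorname{tr}(\Pi Z)\ge\mu$. By Lemma 7,
$$\mathcal L\tilde g\le f_1:=-\delta\mu+C\big(|r|^3+\gamma^{3/2}\big)\quad\text{on }\mathcal K\cap\mathcal Q_{k+1}. \tag{11}$$
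The function $f_1$ is continuous on all of $\mathcal K$.

### C.1 The necessary condition

Integrating (11) and using Lemma 6(c) gives (4).

Suppose that $(\pi_\gamma)$ solves (SDP). Applying (4) to its restriction to $\mathcal Q_{k+1}$ gives $\int_{\mathcal Q_{k+1}}\mu\,d\pi_\gamma\le o(1)$. On the other hand, $\int|\mu-\mu(M^*)|\,d\pi_\gamma\to0$. Since $\mu(M^*)>0$, we get $\pi_\gamma(\mathcal Q_{k+1})\to0$. This proves (i).

### C.2 The converse

Now $k=1$. By hypothesis, for small $\gamma$, every rank-one steady state $\nu$ has $\int f_1\,d\nu<0$. Fix such a $\gamma$. With $f_0$ as in the proof of Lemma 6(e), set
$$F=\tilde g-C_1h,\qquad f=f_1+C_1f_0,$$
where $C_1>0$ is large enough that $f(0)<0$. Then $f$ is bounded and upper semicontinuous, and $\mathcal LF\le f$ on $\mathcal K\cap\mathcal Q_2$. Moreover, $\int f\,d\nu<0$ for every steady state carried by $\mathcal P_1$. Note also that $F\ge\log e_2-C$.

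*Step 1: steady states on $\mathcal Q_2$ avoid low values of $F$.* There is $t_0$ such that $\sum_{t<t_0}P^tf<0$ on $\mathcal K\cap\mathcal P_1$. Otherwise, choose for each $t_0$ a starting point where this fails. A limit point of the averaged laws of the chain is then a steady state on $\mathcal P_1$ with $\int f\,d\nu\ge0$, which is impossible.

By upper semicontinuity, the sum is bounded by a negative constant near $\mathcal K\cap\mathcal P_1$. Hence there are $F_0$ and $\eta>0$ such that $P^{t_0}F\le F-\eta$ on $\{F\le F_0\}$. The increments of $F$ are bounded, so $P^{t_0}e^{aF}<e^{aF}$ on this set for small $a>0$.

The bounded function $\psi=\min(e^{aF},e^{aF_0})$ thus satisfies $P^{t_0}\psi\le\psi$, strictly on $\{F\le F_0\}$. Every steady state carried by $\mathcal Q_2$ therefore gives this set zero mass.

*Step 2: low values of $F$ are accessible.* Let $\mathcal C=\{M\in\mathcal P:\rho_-\le\operatorname{tr}M\le\rho_+\}$. By Lemma 6(d), the chain reaches $\mathcal C$ with positive probability from every nonzero state.

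For $M\in\mathcal C$ with top unit eigenvector $v$, set
$$G=\lambda_1^{-1/2}\Big(vv^\top+\frac1{2d}(I-vv^\top)\Big).$$
Then $\operatorname{tr}(GMG^\top)\in[1,d]$, and the operator norm of $\wedge^2G$ is $1/(2d\lambda_1)\le1/(2\operatorname{tr}M)$. In general, $e_2(G'M'G'^\top)\le\|\wedge^2G'\|^2e_2(M')$. So, for $(G',M')$ close to $(G,M)$, the matrix $G'M'G'^\top$ lies in $\mathcal C$, and its ratio $e_2/e_1^2$ is at most half that of $M'$.

Since the $A_i$ generate $\mathfrak{gl}_d(\mathbb R)$, every matrix of positive determinant is a finite product of exponentials $e^{tA_i}$, $t\in\mathbb R$ (Jurdjevic and Sussmann, 1972). Thus $G$ is the endpoint of (3) from $M$, for a control with $u-r$ piecewise constant.

Cover $\mathcal C$ by finitely many of the neighbourhoods given by Lemma 8, and take $\sigma_0$ larger than the corresponding values of $\|u\|_\infty$. For small $\gamma$, from every point of $\mathcal C$, the chain can return to $\mathcal C$ with $e_2/e_1^2$ halved. Repeating this, it reaches $\{F\le F_0\}$ with positive probability from every point of $\mathcal K\cap\mathcal Q_2$.

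*Step 3: conclusion.* By Step 2, a steady state carried by $\mathcal Q_2$ would give positive mass to $\{F\le F_0\}$, contrary to Step 1. So all steady states are carried by $\mathcal P_1$. By Lemma 6(e), all limit laws have rank one.

If $M_0\in\mathcal Q_2$, Lemma 6(c) and compactness of the set of steady states give, almost surely,
$$\limsup_{T\to\infty}\frac{F(M_T)}{\gamma T}\le\max_\nu\int f\,d\nu<0.$$
Since $\lambda_2^2\le e_2\le Ce^F$, the eigenvalue $\lambda_2$ decays exponentially. If $M_0$ has rank one, then $\lambda_2(M_t)=0$ for all $t$. ∎

## D Proof of Theorem 3

### D.1 Geometry of the interpolators

The span of $A_1,A_2$ contains a positive definite matrix. Hence there is an invertible $\Theta$ such that $A_i=\Theta D_i\Theta^\top$, with $D_i=\operatorname{diag}(X_{i1},X_{i2})$. Put
$$\Sigma=\Theta^\top\Theta,\qquad N=\Theta^\top M\Theta,\qquad \Xi=X^\top X.$$
Because $A_1$ and $A_2$ do not commute, $X$ is invertible and $\Sigma_{12}\ne0$. With $a=X^{-1}y$ and $z=X^\top r$, we have
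$$z=\Xi(\operatorname{diag}N-a),\qquad V_iN=\Sigma D_iN+ND_i\Sigma,\qquad K=X(\Sigma\circ N)X^\top,$$
where $\circ$ is the entrywise product.

By Assumption 3, $a_1,a_2>0$. So $\mathcal I$ is the segment $\{\operatorname{diag}N=a,\ N_{12}^2\le a_1a_2\}$, whose endpoints have rank one. Rescaling the rows and columns of $N$ shows that $\operatorname{dist}(M,\mathcal I)\le C|r|$ on $\mathcal K$.

The Schur product theorem gives $\Sigma\circ N\succeq\lambda_2(\Sigma)\operatorname{diag}(N_{11},N_{22})$. This proves Assumption 2, and also
$$\Gamma:=r^\top Kr\ge\lambda_2(\Sigma)\,(z_1^2N_{11}+z_2^2N_{22}). \tag{12}$$

At an endpoint $M=\theta\theta^\top$, the vectors $A_1\theta,A_2\theta$ form a basis, since their Gram matrix is $K$. Both are orthogonal to $Z\theta$, so $Z\theta=0$. Moreover, at every point of $\mathcal I$,
$$\langle Z,M^\sharp-M^\flat\rangle=S(M^\sharp)-S(M^\flat)>0. \tag{13}$$
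Let $\varphi$ be the angle between the ranges of the two endpoints, and let $c_*=(S(M^\sharp)-S(M^\flat))/\sin^2\varphi$. These two facts give
$$\operatorname{tr}Z(M^\flat)=\frac{c_*}{\operatorname{tr}M^\sharp},\qquad\operatorname{tr}Z(M^\sharp)=-\frac{c_*}{\operatorname{tr}M^\flat}. \tag{14}$$
In particular, $M^\flat$ is strictly complementary.

### D.2 Concentration of the steady states

**Lemma 10.** *For small $\gamma$, every steady state with $\pi(\{0\})=0$ satisfies*
$$\int|r|^4\,d\pi\le C\gamma^2,\qquad\int\operatorname{dist}\big(M,\{M^\flat,M^\sharp\}\big)\,d\pi\le C\sqrt\gamma.$$

*Proof.* Call $M$ *critical* if $\Gamma(M)=0$, and note that $r\cdot V|r|^2=4\Gamma$. By (12), the critical points outside $\mathcal I$ are $0$ and at most two *saddles*. Up to exchanging indices, a saddle satisfies $z_1=N_{12}=N_{22}=0$ and $N_{11}>0$.

*Step 1: compact sets without critical points have mass at most $e^{-\kappa/\gamma}$.* From a noncritical $M$, the gradient flow strictly decreases $|r|^2$. It therefore crosses an interval $[l_0,l_1]$ below $|r(M)|^2$ that contains no critical value. For $\Phi=\eta|r|^2$,
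$$\mathcal H(\cdot,V\Phi)=-4\eta\Gamma+O(\eta^2).$$
For small $\eta$, this is negative on $\mathcal P\cap\{l_0\le|r|^2\le l_1\}$. Apply Lemma 9 with $k=2$, $u=0$ and levels $\eta l_0,\eta l_1$. A finite covering concludes.

*Step 2: a test function at a saddle.* At the saddle, $0<|r|^2=z\cdot(\operatorname{diag}N-a)=-z_2a_2$, so $z_2<0$. The functions $(z_1,N_{12},N_{22})$ are affine coordinates centred there. By (12) and $N_{12}^2\le N_{11}N_{22}$, nearby points of $\mathcal P$ satisfy
$$z_1^2+N_{12}^2+N_{22}\le C\Gamma.$$
The formula for $V_iN$ then gives
$$r\cdot V\binom{z_1}{N_{12}}=J\binom{z_1}{N_{12}}+O(\Gamma),\qquad J=\begin{pmatrix}2\Xi_{11}\Sigma_{11}N_{11}&2\Xi_{11}\Sigma_{12}z_2\\ \Sigma_{12}N_{11}&\Sigma_{22}z_2\end{pmatrix},$$
with $J$ evaluated at the saddle. At the saddle, $V_i(z_1,N_{12})^\top$ equals $X_{i1}$ times the first column of $J$.

Since $\det J=2\Xi_{11}N_{11}z_2\det\Sigma<0$, the matrix $J$ has a left eigenvector $v$ with eigenvalue $-\omega<0$. Since $J_{21}\ne0$, we have $v_1\ne0$. Set $\ell=v_1z_1+v_2N_{12}$. Then $-r\cdot V\ell=\omega\ell+O(\Gamma)$. At the saddle, $V_i\ell=-\omega v_1X_{i1}$, so $V\ell\ne0$.

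By (7) and (8), for $0<\eta\le1$,
$$\mathcal L(\ell^2-\eta|r|^2)\ge(4\eta-C|\ell|)\,\Gamma+\delta|V\ell|^2-C\gamma(|\ell|+\eta+\gamma).$$
Choose $\eta$ small, and then a small ball around the saddle. On this ball, $g=\ell^2-\eta|r|^2$ satisfies $\mathcal Lg\ge\kappa\gamma$.

*Step 3: residuals.* By Lemma 6(d), the same inequality holds near $0$ with $g=h$. In either case, multiply $g$ by a cutoff $\chi$ that equals one near the closed ball and whose support contains no other critical point. Then $\chi g$ is tame on $\mathcal Q_1$, and
$$\mathcal L(\chi g)\ge\kappa\gamma\,\mathbf 1_{\rm ball}-C\,\mathbf 1_{\mathcal C'}$$
for a fixed compact set $\mathcal C'$ without critical points. By Lemma 6(c) and Step 1, the ball has exponentially small mass. Hence so does $\{|r|\ge\rho\}$, for every fixed $\rho>0$.

By (9),
$$\mathcal L|r|^4\le-8|r|^2\Gamma+C(\gamma|r|^2+\gamma^2),$$
and $\Gamma\ge\kappa|r|^2$ when $|r|$ is small. Integration gives $\int|r|^4d\pi\le C\gamma\int|r|^2d\pi+C\gamma^2$. The Cauchy–Schwarz inequality yields the first claim.

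*Step 4: endpoints.* For $M=(1-t)M^\flat+tM^\sharp$, equation (2) gives
$$V_ZS\ge2\min(t,1-t)\operatorname{tr}\big(Z(M^\flat+M^\sharp)Z\big)\ge\kappa\min(t,1-t).$$
Here we used $M^\flat+M^\sharp\succ0$ and the lower bound on $|Z|$ implied by (13). Since $V_ZS$ is Lipschitz and $\operatorname{dist}(M,\mathcal I)\le C|r|$, we obtain on $\mathcal K$
$$\kappa\operatorname{dist}\big(M,\{M^\flat,M^\sharp\}\big)\le V_ZS+C|r|.$$
Lemma 7 with $g=S$, together with the first claim, gives $|\int V_ZS\,d\pi|\le C\sqrt\gamma$. The second claim follows. ∎

For $\pi$ as in Lemma 10, let $p(\pi)$ be the mass of the points that are closer to $M^\sharp$ than to $M^\flat$. Then
$$W_1\big(\pi,\ p(\pi)\mathrm D_{M^\sharp}+(1-p(\pi))\mathrm D_{M^\flat}\big)\le C\sqrt\gamma. \tag{15}$$

### D.3 The Lasso regime

Suppose that $M^\sharp$ is shallow. By Proposition 1 and Lemma 10, every rank-one steady state satisfies $W_1(\nu,\mathrm D_{M^\flat})\le C\sqrt\gamma$ and $\int|r|^3d\nu\le C\gamma^{3/2}$.

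The traceless parts of $A_1,A_2$ are linearly independent, so their iterated commutators span $\mathfrak{sl}_2(\mathbb R)$. Since $\operatorname{tr}A_y\ne0$, the $A_i$ generate $\mathfrak{gl}_2(\mathbb R)$. Theorem 2(ii) now gives Theorem 3(i).

### D.4 The reversed regime

Define the continuous function
$$\Lambda(M)=\frac2\gamma\,\mathbb E\log\det(I+\gamma A_w),\qquad M\in\mathcal K.$$
On $\mathcal Q_2$ it equals $\mathcal Lg$ for $g=\log\det$. Since $V_Bg=2\operatorname{tr}B$, the corrector $\tilde g-g$ is smooth everywhere. So (10) extends by continuity to all of $\mathcal K$:
$$\big|\Lambda+\mathcal L(\tilde g-g)+\delta\operatorname{tr}Z\big|\le C(|r|^3+\gamma^{3/2}).$$
Integrate against a steady state with $\pi(\{0\})=0$. By Lemma 10, (14) and (15),
$$\frac1\delta\int\Lambda\,d\pi=c_*\Big(\frac1{\operatorname{tr}M^\flat}+\frac1{\operatorname{tr}M^\sharp}\Big)\big(p(\pi)-p\big)+O(\sqrt\gamma). \tag{16}$$
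This has two consequences.

- If $\pi$ is carried by $\mathcal Q_2$, the left side vanishes by Lemma 6(c). Hence $p(\pi)=p+O(\sqrt\gamma)$, and $\pi$ satisfies (5).
- If $\pi$ has rank one, Proposition 1 applied to $M^\flat$ and Lemma 10 give $p(\pi)=1-O(\sqrt\gamma)$. Since $p<1$, we get $\int\Lambda\,d\pi>0$ for small $\gamma$.

Now let $M_0\succ0$. Almost surely, every limit law $\pi$ is a steady state with $\pi(\{0\})=0$. Since $\log\det M_T$ is bounded above, Lemma 6(c) gives $\int\Lambda\,d\pi\le0$. Decomposing $\pi$ by rank shows that it has no rank-one part. This proves (5).

Finally, for $M=tM^\sharp+(1-t)M^\flat$, set $x=t\operatorname{tr}M^\sharp$ and $x'=(1-t)\operatorname{tr}M^\flat$. Then
$$\frac{\det M}{(\operatorname{tr}M)^2}=\sin^2\varphi\,\frac{xx'}{(x+x')^2}.$$
The left side is a decreasing function of $\lambda_1/\lambda_2$. The right side is maximal exactly when $x=x'$, that is, when $t=p$. So $\bar M$ is the mean of the two-point law in (5), which proves the last claim. ∎

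## E Proof of Theorem 4

Shallowness is unchanged by an orthogonal change of basis in $\mathbb R^n$. We may therefore replace (6) by
$$A_1=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad A_2=\begin{pmatrix}0&c\\c&0\end{pmatrix},\qquad y=(1,0).$$
Write $\Delta=1-\varepsilon$, $\tau=c/\sqrt\varepsilon$, $x=M_{11}$ and $q=\varepsilon M_{22}$. On $\mathcal P$,
$$r_1=x+q-1,\qquad r_2=2cM_{12},\qquad r_2^2\le4\tau^2xq.$$
On functions of $(x,q)$, the vector fields act as
$$V_1=2x\,\partial_x+2\varepsilon q\,\partial_q,\qquad V_2=r_2\,(\partial_x+\varepsilon\,\partial_q).$$

### E.1 Part (i): the well around $M^{(1)}$

Fix $\varepsilon\le1/100$. Let $Y=2q(2x)^{-\varepsilon}$, which satisfies $V_1Y=0$. On $\{x>0,\ Y<1\}$, define
$$\Psi=(x-1-\log x)+\frac q\varepsilon-\frac2\Delta\log(1-Y).$$
On $\mathcal P$, the three terms are nonnegative, the sublevel sets of $\Psi$ are compact, and $\Psi(M^{(1)})=0$. Differentiation gives $V\Psi=(2r_1,\zeta r_2)$, where
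$$x\zeta=2x-1+\vartheta,\qquad\vartheta=\frac{2\varepsilon}\Delta\,\frac{(2x)^\Delta-Y}{1-Y}.$$

Fix $Y\in[0,1)$. As a function of $x$, the residual $r_1=x+\frac Y2(2x)^\varepsilon-1$ has slope at least one, and it equals $-(1-Y)/2$ at $x=1/2$. Its zero $x_0$ therefore satisfies
$$1<2x_0\le2-Y,\qquad|x-x_0|\le|r_1|.$$
Let $\vartheta_0$ and $\zeta_0$ be the values at $(x_0,Y)$. Since $1-Y\le(2x_0)^\Delta-Y\le2(1-Y)$, we get
$$2\varepsilon\le\vartheta_0\le1,\qquad2\varepsilon\le\zeta_0\le2. \tag{17}$$

Concavity and $2x_0\ge1$ give $|(2x)^\Delta-(2x_0)^\Delta|\le2|x-x_0|$. Hence
$$x|\zeta-\zeta_0|=\big|(2-\zeta_0)(x-x_0)+\vartheta-\vartheta_0\big|\le\frac{3|r_1|}{1-Y}.$$
Also $q\le x^\varepsilon$, so $|r_2|\le2\tau x^{(1+\varepsilon)/2}$. Using $\Psi\ge-1-\log x-\frac2\Delta\log(1-Y)$ and $6\sqrt e<10$, we obtain
$$|r_2|\,|\zeta-\zeta_0|\le\frac{6\tau x^{-\Delta/2}}{1-Y}\,|r_1|\le E\,|r_1|,\qquad E:=10\,\tau\,e^{\Delta\Psi/2}. \tag{18}$$

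On $\{x>0,\ Y<1,\ E<1\}$, set $\Phi=\Psi-2E/\Delta$. This is an increasing function of $\Psi$, with derivative $1-E$. Take $l_0=0$, and let $l_1$ be the value of $\Phi$ at $E=\varepsilon$:
$$l_1=\frac2\Delta\log\frac1\tau-\frac2\Delta\Big(\log\frac{10}\varepsilon+\varepsilon\Big). \tag{19}$$
For small $c$ we have $l_1>0$. The set $\mathcal W=\mathcal P_1\cap\{E\le\varepsilon\}$ is compact and does not contain $M^{(2)}$. This is condition (a).

On $\mathcal W$,
$$V\Phi-r=\Big((1-2E)r_1,\ \big((1-E)\zeta_0-1\big)r_2\Big)+\Big(0,\ (1-E)(\zeta-\zeta_0)r_2\Big).$$
By (17) and $E\le\varepsilon$, we have $\frac32E\le(1-E)\zeta_0\le2-2E$. So the first vector has norm at most $(1-\frac32E)|r|$. By (18), the second has norm at most $E|r|$. Thus
$$|V\Phi-r|\le(1-E/2)|r|.$$
The only zero of $r$ in $\mathcal W$ is $M^{(1)}$, where $\Phi<0=l_0$. This proves condition (b).

### E.2 Part (i): a cheaper path from $M^{(2)}$

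Let $q_*=e^{-3/4}\tau^{2\varepsilon/\Delta}$. All limits below are taken as $c\to0$ with $\varepsilon$ fixed. The path starts at $(x,q)=(0,1)$ and has four stages.

1. Apply $u=(-1,0)$ for one unit of time. The action is $1/2$, and the path ends at $x=0$, $q=1/(1+2\varepsilon)$.

2. Apply $u=2r$ until $q=q_*$. Here $x=r_2=0$ and $\dot q=-2\varepsilon q(1-q)$. The action is at most
$$\int_{q_*}^1\frac{1-q}{\varepsilon q}\,dq=\frac2\Delta\log\frac1\tau-\frac1{4\varepsilon}+o(1).$$

3. Apply $u=r+(0,1)$ for one unit of time. This replaces $M$ by $e^{A_2}Me^{A_2}$. Throughout this stage $r\to(-1,0)$, so the action is $1+o(1)$. At the end, $x=q_*\sinh^2(c)/\varepsilon$ and $q=q_*\cosh^2(c)$. Hence
$$Y=(2q_*)^\Delta\tau^{-2\varepsilon}(1+o(1))\to(2e^{-3/4})^\Delta<1.$$

4. Apply $u=(0,r_2)$ until $x=1/4$. The path follows $-r_1V_1$, so $Y$ is constant. Then $q\le1/2$, $r_1\le-1/4$ and $\dot x\ge x/2$. Thus $r_2^2\le4\tau^2\dot x$, and the action is $o(1)$.

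At the endpoint, $\Psi$ stays bounded as $c\to0$, whereas $l_1\to\infty$. So the endpoint lies in $\{\Phi<l_1\}$ for small $c$. The total action is at most
$$\frac2\Delta\log\frac1\tau-\frac1{4\varepsilon}+\frac32+o(1).$$
By (19), this is less than $l_1-l_0$ for small $c$, provided that
$$\frac1{4\varepsilon}>\frac32+\frac2\Delta\Big(\log\frac{10}\varepsilon+\varepsilon\Big).$$
At $\varepsilon=1/100$, the left side is $25$ and the right side is below $16$. The right side multiplied by $\varepsilon$ is increasing on $(0,1/100]$, so the inequality holds on this whole interval. This proves condition (c), and part (i).

### E.3 Part (ii)

On $\{q>1/2\}$, take
$$\Phi=\frac x2+\frac{q-1-\log q}{2\varepsilon},\qquad l_0=1,\qquad l_1=\frac1{12\varepsilon}.$$
Since $(\log2-\frac12)/2>\frac1{12}$, the set $\mathcal W$ is compact. It does not contain $M^{(1)}$. We compute $V\Phi-r=(0,-r_2/(2q))$, which has norm less than $|r|$ unless $r=0$. In $\mathcal W$ the residual vanishes only at $M^{(2)}$, where $\Phi=0<l_0$. This proves conditions (a) and (b).

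Write $M^{(1)}=\theta\theta^\top$ with $\theta=(1,0)^\top$, and let $T=\frac2\Delta\log\coth c$. Take $u-r$ equal to $(0,1)$, $(-1,0)$ and $(0,-1)$ in turn, for durations $1$, $T$ and $1$. This maps $\theta$ to $e^{-A_2}e^{-TA_1}e^{A_2}\theta$. By the choice of $T$, the vector $e^{-TA_1}e^{A_2}\theta$ is proportional to $(\sinh c,\cosh c)^\top$. So the final vector is a nonzero multiple of $(0,1)^\top$. From there, the control $u=0$ leads arbitrarily close to $M^{(2)}$.

For $c\le1$ and $\varepsilon\le1/2$, the control is bounded by a universal constant. The action is thus at most $C_0(1+\log(1/c))$, with $C_0$ universal. If $\kappa_0$ is small enough, $\varepsilon\le\kappa_0$ and $c\ge e^{-\kappa_0/\varepsilon}$, this is less than $l_1-l_0$. This proves condition (c).

### E.4 Openness

Part (i) gives data in the reversed regime. Part (ii), with $\varepsilon$ small and $c=\varepsilon$, gives data in the Lasso regime.

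Assumptions 1 and 3 together are open conditions on $(A_1,A_2,y)$, and the two endpoints of $\mathcal I$ depend continuously on the data. Under a small perturbation, keep the same $\Phi$, the same levels and the same control $t\mapsto u(t)$. Condition (a) persists because $\mathcal W$ is unchanged and closed. Condition (b) persists by compactness. Condition (c) persists by continuous dependence in (3). Each regime therefore holds on a nonempty open set. ∎
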